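\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\mis}{\mathrm{mis}}
\newcommand{\eps}{\varepsilon}

\title{Moon--Moser Theorems for Data Polishing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Data polishing rewires a graph until two vertices are adjacent exactly when their closed neighborhoods are similar, and reports the maximal cliques of the result as clusters. We ask how many maximal cliques a polished graph, that is, a fixed point of this process, can have on $n$ vertices. For intersection polishing, maximized over the threshold, the known bounds were $2^{\Omega(\sqrt n)}$ and the Moon--Moser bound $3^{n/3}$. We prove that the answer is $3^{n/6+o(n)}$. For Jaccard polishing with a fixed threshold $\theta$, the answer is $2^{\theta n/2+o(n)}$ when $0<\theta<(\sqrt5-1)/2$, and $3^{n/6+o(n)}$ when $0.736\le\theta<1$. Between these ranges our bounds are exponential but do not match. They do show that the growth rate drops discontinuously at $(\sqrt5-1)/2$.
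\end{abstract}

\section{Introduction}

Maximal cliques are a natural model of small, overlapping clusters. Their weakness is their number, which can reach $3^{n/3}$ in a graph on $n$ vertices \cite{MM}. Uno, Maegawa, Nakahara, Hamuro, Yoshinaka and Tatsuta \cite{Uno} proposed {\em data polishing} as a remedy. One round of polishing joins the pairs of vertices with similar closed neighborhoods and separates all other pairs. Similarity is measured by the size of the intersection, with a threshold $k$, or by the Jaccard coefficient, with a threshold $\theta$. A graph left unchanged by a round is {\em polished}.

In the experiments of \cite{Uno}, polishing cuts the number of maximal cliques by orders of magnitude. Two theorems there concern the worst case. A $k$-intersection polished graph has $O(n^k)$ maximal cliques, and for a suitable large $k$ it can have $2^{\Omega(\sqrt n)}$ of them. This leaves room for a subexponential guarantee. It also leaves room for polished graphs to be essentially as bad as arbitrary graphs.

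We show that neither is the case. Let $M(n)$ be the largest number of maximal cliques in an $n$-vertex graph that is $k$-intersection polished for some $k$. We prove
\[
 \Omega(3^{n/6})\ \le\ M(n)\ \le\ 3^{n/6+O(n^{4/5}\log n)} .
\]
Thus, up to a subexponential factor, being polished replaces the Moon--Moser bound by its square root.

Let $M_\theta(n)$ be the corresponding maximum for $\theta$-Jaccard polished graphs, and put
\[
 \theta_0=\frac{\sqrt5-1}{2}=0.6180\ldots,\qquad
 \beta=\frac{\log_2 3}{6}=0.2641\ldots .
\]
For fixed $\theta$ we prove
\begin{equation}\label{main}
 \lim_{n\to\infty}\frac{\log_2M_\theta(n)}{n}=
 \begin{cases}
  \theta/2 & \text{if } 0<\theta<\theta_0,\\
  \beta & \text{if } 1-\beta\le\theta<1.
 \end{cases}
\end{equation}
The first case covers the thresholds $0.07$, $0.15$ and $0.3$ tested in \cite{Uno}. It cannot be extended past $\theta_0$, since for $\theta>\theta_0$ the rate is at most $\theta/2-\eta$ for an absolute constant $\eta>0$. We do not determine the rate for $\theta_0\le\theta<1-\beta$, where we show that it lies between $1/4$ and $1/3$.

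Section 2 fixes the notation and the counting tools. Section 3 treats intersection polishing. Sections 4 and 5 give the constructions and the upper bounds for Jaccard polishing. Section 6 discusses the scope of the results, and Section 7 concludes.

\subsection{Related Works}

Fox, Roughgarden, Seshadhri, Wei and Wein \cite{Fox} call a graph {\em $c$-closed} if any two vertices with at least $c$ common neighbors are adjacent. They prove that such a graph has at most $3^{(c-1)/3}n^2$ maximal cliques. A $k$-intersection polished graph is $k$-closed, so this improves the bound of \cite{Uno}. However, closure alone gives no improvement valid for all $k$, because the Moon--Moser graph is $(n-2)$-closed. Our proof also uses the rule that deletes edges. A $\theta$-Jaccard polished graph is $\lceil\theta n\rceil$-closed, so \cite{Fox} bounds the rate in (\ref{main}) by $2\beta\theta\simeq0.528\,\theta$. Our upper bound is smaller for every $\theta$.

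The closest counting result is due to Ilinca and Kahn \cite{IK}. They show that a regular graph of growing degree has at most $3^{n/6+o(n)}$ maximal independent sets. Balogh, Liu, Sharifzadeh and Treglown \cite{BLST} give a related bound for almost regular graphs. We take our first step from these papers, namely the container argument of Kleitman and Winston \cite{KW} and Sapozhenko \cite{Sap}, followed by the Moon--Moser bound. The complement of a polished graph need not be close to regular or have large degrees, so the main task here is to replace regularity by the polishing rule. The graphs in Theorem \ref{intlow}, two families of triangles joined by matchings, are natural extremal examples for the bound of \cite{IK}. We claim no novelty for their shape. What we show is that their complements can be made polished.

Kipouridis, Spirakis and Tsichlas \cite{KST} study the convergence and computational power of related threshold rules. Alon et al.\ \cite{Alon} avoid the large number of maximal cliques in another way, by covering them with few dense sets.

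\section{Preliminary}

Let $G=(V,E)$ be a simple graph on $n$ vertices, and let $N[v]$ be the closed neighborhood of $v$ in $G$. For an integer $k\ge1$, the graph $G$ is {\em $k$-intersection polished} if distinct vertices $u,v$ are adjacent exactly when $|N[u]\cap N[v]|\ge k$. For $0<\theta<1$, it is {\em $\theta$-Jaccard polished} if they are adjacent exactly when $|N[u]\cap N[v]|\ge\theta\,|N[u]\cup N[v]|$. Adding an isolated vertex to $G$ preserves both conditions, so $M(n)$ and $M_\theta(n)$ are nondecreasing in $n$.

We work in the complement $H$ of $G$. {\em From now on, edges, neighbors and degrees refer to $H$ unless another graph is named.} Let $\Gamma(v)=V\setminus N[v]$ be the neighborhood of $v$. We write
\[
 d(v)=|\Gamma(v)|,\qquad d_W(v)=|\Gamma(v)\cap W|,\qquad c(u,v)=|\Gamma(u)\cap\Gamma(v)|,
\]
and $\Gamma(T)=\bigcup_{v\in T}\Gamma(v)$. The maximal cliques of $G$ are the maximal independent sets of $H$, and their number is denoted by $\mis(H)$. We have $\mis(H)\ge\mis(H[X])$ for every $X\subseteq V$, since distinct maximal independent sets of $H[X]$ extend to distinct ones of $H$.

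A {\em fractional vertex cover} gives nonnegative weights to the vertices so that the two ends of each edge have total weight at least one. We use three known results.
\begin{itemize}
\item A graph on $n$ vertices has at most $3^{n/3}$ maximal independent sets \cite{MM}.
\item A triangle-free graph on $n$ vertices has at most $2^{n/2}$ of them \cite{HT}.
\item Every graph has a minimum-weight fractional vertex cover with values in $\{0,1/2,1\}$ \cite{NT}.
\end{itemize}
The next two properties follow by standard arguments.

\begin{property}\label{branch}
Let $F$ be a graph.
\begin{enumerate}
\item[(a)] If $K,W$ are vertex sets such that every edge of $F$ meets $K$ or lies inside $W$, then $\mis(F)\le2^{|K|}3^{|W|/3}$.
\item[(b)] If $F$ has a fractional vertex cover of weight $w$, then $\mis(F)\le3^{2w/3}=2^{4\beta w}$.
\end{enumerate}
\end{property}

\begin{proof}
Let $I$ be a maximal independent set and $J=I\cap K$. Then $I\setminus K$ is a maximal independent set of the graph obtained by deleting $K$ and the neighbors of $J$. All non-isolated vertices of that graph lie in $W$, which gives (a). For (b), take a minimum half-integral cover, and let $K$ and $W$ be its vertices of weight $1$ and $1/2$. Now apply (a) and $2\le3^{2/3}$. \qed
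\end{proof}

Throughout the paper, $D=\lceil n^{1/5}\rceil$. A set $X\subseteq V$ is {\em sparse} if $d_X(x)<D$ for all $x\in X$.

\begin{property}\label{container}
Every graph $H$ on $n$ vertices has a sparse set $X$ with $\mis(H)\le(n+1)^{n/D}\,\mis(H[X])$.
\end{property}

\begin{proof}
Let $I$ be a maximal independent set, and start with $T=\emptyset$. While some $v\in I$ has at least $D$ neighbors outside $\Gamma(T)$, add $v$ to $T$. Each step enlarges $\Gamma(T)$ by at least $D$, so $|T|\le n/D$ at the end. Then $I$ lies in the sparse set
\[
 X_T=\{v\notin\Gamma(T) : |\Gamma(v)\setminus\Gamma(T)|<D\},
\]
and is maximal in $H[X_T]$. There are at most $(n+1)^{n/D}$ choices of $T$. \qed
\end{proof}

\section{Maximal Cliques under Intersection Polishing}

We begin with the construction. It puts a Moon--Moser graph on half of the vertices and stabilizes it with a second copy.

\begin{theorem}\label{intlow}
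For every sufficiently large $m$, there is a regular $(4m-2)$-intersection polished graph on $6m$ vertices with at least $3^m$ maximal cliques. Hence $M(n)=\Omega(3^{n/6})$.
\end{theorem}

\begin{proof}
The graph $H$ has two sides, each of which induces $m$ disjoint triangles. Between every two triangles on opposite sides, place a uniformly random perfect matching, independently. All degrees equal $m+2$, and $\mis(H)\ge3^m$. There are four kinds of pairs $u,v$.
\begin{itemize}
\item If they lie in one triangle, then $c(u,v)=1$.
\item If they are adjacent and on opposite sides, then $c(u,v)=0$.
\item If they are non-adjacent and on opposite sides, then $c(u,v)=2$, since each has exactly one neighbor in the triangle of the other.
\item If they lie in different triangles on one side, then $c(u,v)$ is binomial with parameters $m$ and $1/3$.
\end{itemize}
In the last case $c(u,v)\le1$ has probability at most $(m+1)(2/3)^{m-1}$. There are $O(m^2)$ pairs, so for large $m$ some outcome has $c(u,v)\ge2$ exactly for the non-adjacent pairs. Since
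\[
 |N[u]\cap N[v]|=6m-2(m+2)+c(u,v)=4m-4+c(u,v),
\]
the complement of this outcome is $(4m-2)$-intersection polished. \qed
\end{proof}

For the upper bound, let $G$ be $k$-intersection polished and let $X$ be sparse. Define the {\em slack} of $v$ by $s(v)=n-k-d(v)$. For distinct $u,v$, the polishing rule reads
\begin{equation}\label{rule}
 uv\in E(H)\iff|\Gamma(u)\cup\Gamma(v)|>n-k\iff|\Gamma(u)\setminus\Gamma(v)|>s(v).
\end{equation}
In particular,
\begin{equation}\label{slack}
 d_X(y)<s(v)+D\quad\text{if $v\in X$, and $y\ne v$ is not adjacent to $v$.}
\end{equation}
Put $L=D^2$ and $\Lambda=L+D$, and call $v\in X$ {\em tight} if $s(v)<L$. Tight vertices may be numerous, but the edges of $H[X]$ that meet them have a small cover.

\begin{property}\label{tight}
There is a set $K\subseteq X$ with $|K|\le2(D+L\Lambda)$ that meets every edge of $H[X]$ with a tight end.
\end{property}

\begin{proof}
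If there are at most $D+L\Lambda$ tight vertices, take them all. So assume that there are more. Let $Q=\{y\in V: d_X(y)\ge\Lambda\}$ and $P=V\setminus Q$. The set $Q$ is disjoint from $X$. By (\ref{slack}), every tight vertex is adjacent to all of $Q$.

We claim that $d_P(x)<L$ for every $x\in X$. Otherwise, choose $L$ neighbors of $x$ in $P$. Together they have at most $L\Lambda$ neighbors in $X$. Hence some tight vertex $v\ne x$ is adjacent neither to $x$ nor to any of the chosen vertices. Then $|\Gamma(x)\setminus\Gamma(v)|\ge L>s(v)$, contrary to (\ref{rule}).

Fix an edge $uv$ of $H[X]$ with $v$ tight; if there is none, take $K=\emptyset$. Let $K$ consist of $u$, $v$, their neighbors in $X$, and the vertices of $X$ that share a neighbor in $P$ with $u$ or $v$. By the claim, $|K|\le2(D+L\Lambda)$. Suppose that an edge $u'v'$ of $H[X]$ with $v'$ tight avoids $K$. Then
\begin{align*}
 |\Gamma(u)\cup\Gamma(v')|+|\Gamma(u')\cup\Gamma(v)|
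 &=2|Q|+d_P(u)+d_P(v)+d_P(u')+d_P(v')\\
 &\ge|\Gamma(u)\cup\Gamma(v)|+|\Gamma(u')\cup\Gamma(v')|\\
 &>2(n-k).
\end{align*}
This contradicts (\ref{rule}), because $uv'$ and $u'v$ are non-edges. \qed
\end{proof}

The remaining edges are handled by a double count with reciprocal weights, in the spirit of the well-known weighting proof of the de Bruijn--Erd\H{o}s theorem on linear spaces.

\begin{theorem}\label{intup}
Every $k$-intersection polished graph on $n$ vertices has at most $3^{n/6+O(n^{4/5}\log n)}$ maximal cliques, where the implied constant does not depend on $k$.
\end{theorem}

\begin{proof}
Take $X$ from Property \ref{container} and $K$ from Property \ref{tight}. Let $Y=V\setminus X$, and let $W$ be the set of non-isolated vertices of $H[X\setminus K]$.

Each $u\in W$ has a neighbor $v\in X$ with $s(v)\ge L$. By (\ref{rule}), more than $s(v)-D$ vertices of $Y$ are adjacent to $u$ and not to $v$. By (\ref{slack}), each of them has fewer than $s(v)+D$ neighbors in $X$. Therefore
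\[
 \sum_{y\in\Gamma(u)\cap Y}\frac1{d_X(y)}\ \ge\ \frac{s(v)-D}{s(v)+D}\ \ge\ \frac{D-1}{D+1}.
\]
Sum this over $u\in W$. Each $y\in Y$ contributes at most one in total, so
\[
 \frac{D-1}{D+1}\,|W|\le|Y|\le n-|W|.
\]
Thus $|W|\le n/2+n/(2D)$. Since $|K|=O(D^4)$, Properties \ref{branch}(a) and \ref{container} give
\[
 \mis(H)\le(n+1)^{n/D}\,2^{O(D^4)}\,3^{n/6+n/(6D)}=3^{n/6+O(n^{4/5}\log n)}.
\]
\qed
\end{proof}

\section{Constructions for Jaccard Polishing}

Put $\eps=1-\theta$ and $t=\eps n$. For $W\subseteq V$, let $A=\Gamma(u)\cap W$ and $B=\Gamma(v)\cap W$, and define
\begin{equation}\label{psi}
 \psi_W(u,v)=|A\cup B|-\theta|A\cap B|=\eps|A\cup B|+\theta|A\triangle B|.
\end{equation}
This quantity is additive over disjoint sets $W$. By the last expression, it satisfies the triangle inequality. We write $\psi=\psi_V$. Taking complements in the definition shows that $G$ is $\theta$-Jaccard polished if and only if, for all distinct $u,v$,
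\begin{equation}\label{jrule}
 uv\in E(H)\iff\psi(u,v)=d(u)+d(v)-(1+\theta)c(u,v)>t.
\end{equation}

To meet a prescribed threshold, we need a version of Theorem \ref{intlow} in which both the density between the sides and the ratio of their sizes can be chosen.

\begin{property}\label{gadget}
Let $r\in\{2,3\}$, and let $p\in(0,1/r]$ be rational. There are positive constants $\kappa,\Delta,\sigma$ such that, for any integers $m=m(\ell)=\Theta(\ell^3)$ and all large $\ell$, some graph $F$ on a disjoint union $X\cup Z$ satisfies the following.
\begin{enumerate}
\item[(a)] $F[X]$ consists of $m$ disjoint copies of $K_r$, and $|Z|=\kappa\ell^3$.
\item[(b)] The degrees are $p|Z|+r-1$ on $X$, and $p|X|+\Delta\ell^2+o(\ell^2)$ on $Z$.
\item[(c)] Adjacent vertices have at most $\sigma\ell^2/4$ common neighbors. Distinct non-adjacent vertices have at least $\sigma\ell^2$.
\end{enumerate}
\end{property}

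\begin{proof}
Write $p=h/q$ with positive integers $h,q$. Call two elements of $\mathbb Z_q$ {\em far} if their difference lies in $\{h,\ldots,q-h\}$. Each element is far from $f=q-2h+1\ge1$ elements. An {\em arc} is a set of $h$ consecutive elements. No two elements of an arc are far, and every element outside an arc is far from some element of it. Choose an integer $R\ge1$ with $(f-1)^R\le f^{R-1}/4$, and set
\[
 \kappa=q^R,\qquad\Delta=f^R,\qquad\sigma=f^{R-1}.
\]

The set $Z$ consists of $\ell$ blocks. Each block contains $\ell^2$ copies of every word in $\mathbb Z_q^R$. Two vertices of $Z$ are adjacent if they lie in the same block and their words are far in every coordinate. A {\em slab} is the set of vertices of one block whose $j$th coordinate lies in a given arc, for a given $j$. Slabs are independent sets.

For each clique $\{x_0,\ldots,x_{r-1}\}$ of $X$ and each block, choose a coordinate $j$ and an element $i\in\mathbb Z_q$, uniformly and independently. Join $x_e$ to the slab given by $j$ and the arc $\{i+eh,\ldots,i+eh+h-1\}$. These $r$ slabs are disjoint because $rh\le q$.

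Statement (a) and the degrees on $X$ are immediate. A vertex of $Z$ has $\Delta\ell^2$ neighbors in $Z$. Its number of neighbors in $X$ is binomial with parameters $m$ and $rp$. By Hoeffding's inequality, this number differs from $p|X|$ by more than $\ell^{7/4}$ with probability $e^{-\Omega(\sqrt\ell)}$.

Consider adjacent pairs. Two vertices of one clique of $X$ have $r-2$ common neighbors. Adjacent $x\in X$ and $z\in Z$ have none, because slabs are independent and the slabs of one clique are disjoint. Adjacent $z,z'\in Z$ have none in $X$. For a common neighbor in $Z$, the $j$th coordinate must be far from $z_j$ and different from $z'_j$, for every $j$. So there are at most $(f-1)^R\ell^2\le\sigma\ell^2/4$ of them.

Now consider non-adjacent pairs. If $x\in X$ and $z\in Z$, then $z$ lies outside the slab of $x$ in its block. Hence $z$ has at least $f^{R-1}\ell^2$ neighbors in that slab. Two vertices in different cliques of $X$ receive the same slab in some block, except with probability at most $(1-1/(Rq))^\ell$. A slab has $hq^{R-1}\ell^2\ge\sigma\ell^2$ vertices. Finally, let $z,z'\in Z$ be non-adjacent. They lie in different blocks or in a common slab. So each clique of $X$ independently supplies a common neighbor with probability at least $(Rq)^{-2}$. Thus they have $\Omega(\ell^3)$ common neighbors, except with probability $e^{-\Omega(\ell^3)}$.

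A union bound over the $O(\ell^6)$ vertices and pairs completes the proof. \qed
\end{proof}

In both of the next constructions, for fixed $p$, the number of vertices is asymptotic to a constant times $\ell^3$. Padding $G$ with $o(n)$ isolated vertices therefore extends the bounds to all large $n$.

\begin{theorem}\label{jhigh}
Let $r\in\{2,3\}$, and fix $\theta$ with $1-1/r<\theta<1$. Then $M_\theta(n)\ge r^{n/(2r)-o(n)}$.
\end{theorem}

\begin{proof}
Choose a rational $p\in(\eps,1/r]$. In Property \ref{gadget}, choose $m$ so that $p|X|+\Delta\ell^2=p|Z|+O(1)$. Then $rm=|X|=(1+o(1))|Z|$, and all degrees of $F$ are $\alpha+o(\ell^2)$, where $\alpha=p|Z|$. Choose $n$ so that
\[
 t=\eps n=2\alpha-(1+\theta)\sigma\ell^2/2+O(1).
\]
Since $p>\eps$, we have $n>|X|+|Z|$ for large $\ell$. Let $H$ consist of $F$ and $n-|X|-|Z|$ isolated vertices.

For two vertices of $F$,
\[
 \psi(u,v)-t=(1+\theta)\bigl(\sigma\ell^2/2-c(u,v)\bigr)+o(\ell^2),
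\]
which is positive exactly for adjacent pairs. If $u$ is isolated, then $\psi(u,v)\le\alpha+o(\ell^2)<t$. Hence (\ref{jrule}) holds. We have $\mis(H)\ge r^m$ and $m/n\to\eps/(2pr)$. Letting $p$ decrease to $\eps$ proves the statement. \qed
\end{proof}

For smaller thresholds we make $Z$ negligible. Two large cliques of $G$ bring the relevant pairs to the threshold, and $Z$ decides on which side each pair falls.

\begin{theorem}\label{jlow}
For fixed $0<\theta<\theta_0$, we have $M_\theta(n)\ge2^{\theta n/2-o(n)}$.
\end{theorem}

\begin{proof}
Apply Property \ref{gadget} with $r=2$ and a rational $p$ slightly larger than $\eps/2$. Write $\alpha=p|Z|$ and $\gamma=p|X|+\Delta\ell^2$. Choose $m$ so that
\begin{equation}\label{tune}
 \eps(|X|+|Z|)=2\gamma-(1+\theta)\sigma\ell^2/2+O(1).
\end{equation}
This condition is linear in $|X|=2m$, and gives $|Z|/|X|\to(2p-\eps)/\eps$. In particular, $m=\Theta(\ell^3)$. Put $b=\lfloor(\gamma-\alpha)/\theta\rfloor$, which is positive for $p<\eps$ and large $\ell$.

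Split $X$ into $X_1$ and $X_2$, each containing one end of every edge of $F[X]$. Obtain $H$ from $F$ by adding independent sets $Y_1,Y_2$ of size $b$, and joining $Y_i$ completely to $X_i\cup Z\cup Y_{3-i}$. Then $\mis(H)\ge2^m$. We verify (\ref{jrule}).

First consider pairs of types $(X_1,X_2)$, $(X,Z)$ and $(Z,Z)$. Their degree sums in $F$ are $2\alpha$, $\alpha+\gamma$ and $2\gamma$, up to $o(\ell^2)$. The set $Y_1\cup Y_2$ contributes $2b$, $(2-\theta)b$ and $(2-2\theta)b$ to $\psi$, respectively. In each case the two quantities add up to $2\gamma+2\eps b+o(\ell^2)$. Since $t=\eps(|X|+|Z|)+2\eps b$, equation (\ref{tune}) gives
\[
 \psi(u,v)-t=(1+\theta)\bigl(\sigma\ell^2/2-c_F(u,v)\bigr)+o(\ell^2),
\]
where $c_F$ counts common neighbors in $F$. This has the required sign.

For the other pairs, let $\ell\to\infty$ and then let $p$ decrease to $\eps/2$. With $\rho=\eps/\theta$, we have
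\[
 |Z|/m\to0,\qquad b/m\to\rho,\qquad n/m\to2/\theta,\qquad t/m\to2\rho,
\]
and $d_X(z)/m\to\eps$ for $z\in Z$. Formula (\ref{psi}) gives the following values.
\[
\begin{array}{|c|c|c|}\hline
 \text{type of pair}&\text{ adjacent }&\text{limiting value of }\psi/m\\ \hline
 (X_i,X_i)&\text{no}&\eps\rho\\
 (Y_i,Y_i)&\text{no}&\eps(1+\rho)=\rho\\
 (Y_i,X_{3-i})&\text{no}&1+\eps\rho\\
 (Y_i,X_i)&\text{yes}&1+2\rho\\
 (Y_1,Y_2)&\text{yes}&2+2\rho\\
 (Y_i,Z)&\text{yes}&\ \text{at least }1-\theta\eps+(2-\theta)\rho=2\rho+\theta^2\ \\ \hline
\end{array}
\]
The inequality $1+\eps\rho<2\rho$ is equivalent to $\theta^2+\theta<1$, that is, to $\theta<\theta_0$. So every entry lies strictly on the required side of $2\rho$. Hence $G$ is polished when $p$ is close to $\eps/2$ and $\ell$ is large. Since $m/n$ approaches $\theta/2$, the statement follows. \qed
\end{proof}

\section{Upper Bounds for Jaccard Polishing}

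Let $G$ be $\theta$-Jaccard polished, let $X$ be sparse, and let $Y=V\setminus X$. By Property \ref{container}, it suffices to bound
\[
 \mu=\log_2\mis(H[X])
\]
up to $o(n)$. We may assume that $H[X]$ has an edge. The symbols $\approx$, $\lesssim$ and $\gtrsim$ denote relations that hold up to an additive $o(n)$, uniformly in the vertices involved. Since $X$ is sparse,
\begin{equation}\label{split}
 \bigl|\psi(x,y)-d_X(y)-\psi_Y(x,y)\bigr|<D\qquad(x\in X,\ y\in V).
\end{equation}

Call $y\in Y$ {\em covering} if it is adjacent to at least one end of every edge of $H[X]$. Let $Y_0$ be the set of vertices of $Y$ adjacent to all of $X$. Put $Y_1=Y\setminus Y_0$ and $t'=\eps(n-|Y_0|)\le t$. The set $Y_0$ contributes exactly $\eps|Y_0|$ to $\psi$ for a pair in $X$. Hence
\begin{equation}\label{edge}
 \psi_{Y_1}(u,v)>t'-2D\qquad\text{for every edge $uv$ of $H[X]$.}
\end{equation}

\begin{property}\label{cover}
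If $y\in Y$ is covering, then $d_X(y)\ge\mu$. Otherwise $d_X(y)\le t'/2+2D$.
\end{property}

\begin{proof}
The first statement is Property \ref{branch}(a) with $K=\Gamma(y)\cap X$ and $W=\emptyset$. For the second, take an edge $uv$ of $H[X]$ with neither end adjacent to $y$. For $x\in\{u,v\}$ we have $\psi_{Y_0}(x,y)\ge\eps|Y_0|$. So (\ref{jrule}) and (\ref{split}) give $d_X(y)+\psi_{Y_1}(x,y)\le t'+D$. Add these two inequalities, and apply the triangle inequality and (\ref{edge}). The result is $2d_X(y)+t'-2D\le2t'+2D$. \qed
\end{proof}

\begin{theorem}\label{jup}
For fixed $0<\theta<1$,
\[
 \log_2M_\theta(n)\le\min\bigl\{\theta/2,\ \max\{1-\theta,\beta\}\bigr\}\,n+o(n).
\]
\end{theorem}

\begin{proof}
We first prove $\mu\lesssim\max\{\eps,\beta\}n$. If $|X|\le n/2$, then $\mu\le\beta n$ by the Moon--Moser bound. So assume that $|X|>n/2$, which gives $t'\ge\eps n/2$. Every $y\in Y_1$ has a non-neighbor in $X$, so $d_X(y)\le t+D$ by (\ref{split}). If some $y\in Y_1$ is covering, then $\mu\le t+D$. Otherwise, give each $x\in X$ the weight $d_{Y_1}(x)/(t'-2D)$. By (\ref{edge}), this is a fractional vertex cover of $H[X]$. By Property \ref{cover}, its weight is at most
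\[
 |Y_1|\,\frac{t'/2+2D}{t'-2D}\lesssim\frac n4.
\]
Property \ref{branch}(b) now gives $\mu\lesssim\beta n$.

It remains to prove $\mu\lesssim\theta n/2$. By the first part we may assume $\theta\le0.8$. An edge $uv$ of $H[X]$ satisfies $|X|-2D\le|N[u]\cap N[v]|<\theta n$, so $|X|\lesssim\theta n$. If $H[X]$ is triangle-free, then $\mu\le|X|/2\lesssim\theta n/2$.

Suppose that $H[X]$ has a triangle, and sum $\psi_Y$ over its three edges. A vertex of $Y$ with $0$, $1$, $2$ or $3$ neighbors in the triangle contributes $0$, $2$, $2+\eps$ or $3\eps$, respectively. Thus $3t\lesssim(2+\eps)|Y|$, that is, $|X|\lesssim2\theta n/(3-\theta)$. The Moon--Moser bound gives
\begin{equation}\label{triangle}
 \mu\le2\beta|X|\lesssim\frac{4\beta}{3-\theta}\,\theta n\le0.49\,\theta n.
\end{equation}
\qed
\end{proof}

Theorems \ref{jhigh}, \ref{jlow} and \ref{jup} together give the following.

\begin{corollary}
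For fixed $\theta$, we have $M_\theta(n)=2^{\theta n/2+o(n)}$ if $0<\theta<\theta_0$, and $M_\theta(n)=3^{n/6+o(n)}$ if $1-\beta\le\theta<1$.
\end{corollary}

We finish by showing that the restriction on $\theta$ in Theorem \ref{jlow} reflects a real change in polished graphs. In that construction, $Y_1$ and $Y_2$ are at distance three in $G$. Above $\theta_0$ this is impossible.

\begin{property}\label{diam}
If $\theta>\theta_0$, every connected component of a $\theta$-Jaccard polished graph $G$ has diameter at most two.
\end{property}

\begin{proof}
Suppose that $y,u,v,y'$ is a shortest path in $G$, and let $U=N[u]\cup N[v]$. The sets $N[y]$ and $N[y']$ are disjoint. Hence
\[
 |U|\ge|N[y]\cap N[u]|+|N[y']\cap N[v]|\ge\theta\bigl(|N[u]|+|N[v]|\bigr)\ge\theta(1+\theta)|U|,
\]
which contradicts $\theta(1+\theta)>1$. \qed
\end{proof}

\begin{theorem}\label{jump}
There is an absolute constant $\eta>0$ such that, for every fixed $\theta\in(\theta_0,1)$ and all large $n$, we have $M_\theta(n)\le2^{(\theta/2-\eta)n}$.
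\end{theorem}

\begin{proof}
For $\theta>0.7$, Theorem \ref{jup} allows any $\eta\le0.04$. So if the statement fails, there is a sequence of polished graphs with $n\to\infty$, thresholds $\theta=\theta(n)\in(\theta_0,0.7]$, and sparse sets $X$ with $\mu\gtrsim\theta n/2$. The estimates above are uniform for these thresholds. Write $S_v=\Gamma(v)\cap Y$.

\smallskip\noindent{\em Step 1: almost all of $Y$ is covering.}
By (\ref{triangle}), $H[X]$ is triangle-free. Thus $2\mu\le|X|\lesssim\theta n$, which gives $|X|\approx\theta n$ and $|Y|\approx t$. Every edge $uv$ of $H[X]$ satisfies $t\lesssim\psi_Y(u,v)\le\eps|Y|+\theta|S_u\triangle S_v|$. Hence
\begin{equation}\label{partition}
 \text{$S_u$ and $S_v$ partition $Y$, up to $o(n)$ vertices.}
\end{equation}
Let $C$ be the set of covering vertices, and let $B=Y\setminus C$. Suppose that $|B|=\Omega(n)$ along a subsequence. By (\ref{partition}), the weights $(1+o(1))d_B(x)/|B|$ form a fractional vertex cover of $H[X]$. By Property \ref{cover}, their sum is at most $t/2+o(n)<0.2n$. Then $\mu\le0.8\beta n<0.22n$, a contradiction. So $|B|=o(n)$.

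\smallskip\noindent{\em Step 2: every edge of $H[X]$ has an end adjacent to all of $C$.}
Each $y\in C$ has $d_X(y)\gtrsim\theta n/2$. If $y\in C$ and $x\in X$ are non-adjacent, then (\ref{split}) gives
\begin{equation}\label{close}
 \eps|S_x\cup S_y|+\theta|S_x\triangle S_y|\lesssim t-\theta n/2\le\eps t/2.
\end{equation}
The last inequality is equivalent to $1-\theta^2\le\theta$. Thus $|S_x|\lesssim t/2$. Moreover, if either $|S_x|\approx t/2$ or $|S_y|\approx t/2$, then $|S_x\triangle S_y|=o(n)$.

Suppose that the ends of an edge $x_1x_2$ of $H[X]$ have non-neighbors $y_1,y_2\in C$, respectively. By (\ref{partition}) and (\ref{close}), we have $|S_{x_i}|\approx t/2$ and $|S_{x_i}\triangle S_{y_i}|=o(n)$. So $S_{y_1}$ and $S_{y_2}$ split $Y$ into halves, up to $o(n)$ vertices. No $x\in X$ is non-adjacent to both $y_1$ and $y_2$, since $S_x$ would be within $o(n)$ of both halves. It follows that $|N[y_1]\cap N[y_2]|=o(n)$.

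This intersection is in fact empty. Indeed, a vertex $w$ in it would satisfy $|N[w]\cap N[y_i]|\ge\theta|N[w]|$ for $i=1,2$. It would also satisfy $|N[w]|\ge\theta|N[y_1]|\ge\theta^2|N[x_1]|$. Therefore
\[
 |N[y_1]\cap N[y_2]|\ge(2\theta-1)|N[w]|\ge(2\theta-1)\theta^2(|X|-D)=\Omega(n),
\]
which is false. Hence $y_1$ and $y_2$ are at distance at least three in $G$. They lie in one component of $G$, because $x_1$ and $x_2$ have a common $G$-neighbor in $X$. This contradicts Property \ref{diam}.

\smallskip\noindent{\em Step 3: two distant edges.}
By Steps 1 and 2 and (\ref{partition}), each edge of $H[X]$ can be written as $ab$ with
\[
 C\subseteq S_b,\qquad|Y\setminus S_b|=o(n),\qquad|S_a|=o(n).
\]
Fix one such edge. Only $O(D^2)$ vertices are within distance two of its ends in $H[X]$. As $\mu=\Omega(n)$, Property \ref{branch}(a) gives a second edge $a'b'$, labeled in the same way, that avoids these vertices. The pairs $ab'$ and $a'b$ are non-edges and have no common neighbors in $X$. By (\ref{jrule}),
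\[
 c(a,b')+c(a',b)>c(a,b)+c(a',b').
\]
With $\chi_v$ the indicator of $\Gamma(v)$, this says that
\[
 \sum_{z\in V}\bigl(\chi_a(z)-\chi_{a'}(z)\bigr)\bigl(\chi_{b'}(z)-\chi_b(z)\bigr)>0.
\]
After exchanging the two edges if necessary, some vertex $z$ is adjacent to $a$ and $b'$, but to neither $a'$ nor $b$. Necessarily $z\in Y\setminus C$. By (\ref{split}),
\begin{align*}
 \psi(z,a)&\approx\psi(z,a')\approx d_X(z)+|S_z|,\\
 \psi(z,b)&\approx\psi(z,b')\approx d_X(z)+t-\theta|S_z|.
\end{align*}
Each line contains one edge and one non-edge, so both right-hand sides are $t+o(n)$. Thus $d_X(z)\approx\theta|S_z|$ and $|S_z|\approx t/(1+\theta)$.

Since $|C|\approx t$, we can choose $y\in C\setminus(S_z\cup S_a)$. The non-edge $ya$ gives $d_X(y)+|S_y|\lesssim t$. The non-edge $yz$ then gives
\begin{align*}
 t\ge\psi(y,z)&\ge\bigl(d_X(y)-\theta d_X(z)\bigr)+\bigl(|S_z|-\theta|S_y|\bigr)\\
 &\gtrsim(1+\theta)d_X(y)+(1-2\theta)t.
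\end{align*}
Substituting $d_X(y)\gtrsim\theta n/2$ and $t=(1-\theta)n$ yields $1+\theta\le4(1-\theta)+o(1)$. So $\theta\le3/5+o(1)$, contrary to $\theta>\theta_0$. \qed
\end{proof}

\section{Discussion}

Our examples are fixed points, so the lower bounds hold for any number of polishing rounds. The upper bounds concern fixed points only. Polishing need not converge \cite{Uno}, and we make no claim about the number of maximal cliques in a graph that is still changing when the iteration is stopped. The examples are also dense, so they do not conflict with the good behavior reported on sparse data.

The graph of Theorem \ref{intlow} is regular. It is therefore polished, at a suitable threshold, under any similarity that depends only on $n$, $|N[u]|$, $|N[v]|$ and $|N[u]\cap N[v]|$ and is strictly increasing in the last of these. This includes the cosine and Dice coefficients, and the pointwise mutual information used in \cite{Uno}. No such measure can guarantee $o(3^{n/6})$ maximal cliques at all thresholds.

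The Jaccard rate remains open for $\theta_0\le\theta<1-\beta$. There it is at least $1/4$, and at least $\beta$ when $\theta>2/3$. It is at most $\theta_0/2$ at $\theta=\theta_0$, and at most $\min\{\theta/2-\eta,\,1-\theta\}$ in the rest of the interval. The proof of Theorem \ref{jump} does not give a numerical value for $\eta$.

\section{Conclusion}

We determined how much being polished restricts the number of maximal cliques. For intersection polishing, the worst case over all thresholds is $3^{n/6+o(n)}$. For Jaccard polishing, it is $2^{\Theta(n)}$ at every fixed threshold in $(0,1)$, and we found the exact rate outside the interval $[\theta_0,1-\beta)$. Two natural problems are to find the rate inside this interval, and to find the rate for $k$-intersection polishing as a function of $k/n$.

\end{document}
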